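# Aggregates without Contraction: Four Principles That Determine the Semantics of Finite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraris objected to earlier semantics of aggregates because merging the weights of an atom, or replacing an atom by its definition, can change their stable models. His own semantics also fails the second test. We consider finite propositional programs whose bodies are arbitrary formulas with aggregates, and semantics that are conservative over nested expressions and satisfy the splitting theorem. No such semantics that passes both tests validates contraction, or all the equivalences of a finite-valued logic. Our main result is that exactly one such semantics is invariant under unfolding of definitions and under a contraction-free form of strong equivalence. That equivalence is equality of values for all continuous t-norms without zero divisors, where an aggregate is read as Ferraris's formula with the t-norm as its outer conjunction. The unique semantics is based on product logic and passes both tests. It agrees with Ferraris's on programs with convex bodies and on disjunctive programs. For polynomial-time aggregates, the existence of a model is $\Sigma_2^P$-complete.

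## 1 Introduction

Answer set programming represents the solutions of a search problem as the stable models of a logic program. Aggregates let a rule refer to the number or total weight of the conditions that hold. For atoms that depend on themselves through an aggregate, several incompatible semantics have been proposed; see the survey [Alviano et al., 2023].

Ferraris [2008] judged these proposals by two tests. The first is that aggregates expressing the same condition, such as $sum\langle\{p=2,p=-1\}\rangle\ge 0$ and $sum\langle\{p=1\}\rangle\ge 0$, should be interchangeable. The second is that an atom defined by a single rule should be replaceable by the body of that rule. He found a failure of one of these tests in each of three earlier semantics. He then proposed a semantics based on the logic of here-and-there, and proved that it extends the semantics of nested expressions and satisfies the splitting theorem.

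That semantics fails the second test as well. It gives no stable model to the program
$$p\leftarrow sum\langle\{p=1,q=-1\}\rangle\ge 0,\qquad q\leftarrow p, \tag{1}$$
because $\{q\}$ satisfies the reduct relative to the only supported model $\{p,q\}$. If $q$ is replaced by its definition $p$, the aggregate becomes a tautology and $\{p,q\}$ becomes stable.

Can any semantics meet all these requirements? The difficulty appears in the program
$$p\leftarrow p,\qquad q\leftarrow sum\langle\{p=1,q=-1\}\rangle\ge 0. \tag{2}$$
The aggregate says that $q$ implies $p$, so the second rule is the sentence of Curry's paradox. Unfolding and contraction together derive $p$ from it. Splitting forbids this, since $p\leftarrow p$ is the only rule for $p$. We prove that the obstacle extends from here-and-there to every finite-valued logic.

We therefore weaken Ferraris's strong equivalence to a contraction-free equivalence, taken from the logic of continuous t-norms. Our main theorem says that this weakening, with conservativity, splitting and unfolding, admits **exactly one** semantics of finite programs. A semantics here is an arbitrary map from programs to collections of sets of atoms. We assume nothing about reducts, minimality, supportedness or computability.

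The semantics has a short definition, in which each aggregate is assigned the length of time during which it is false. Its splitting theorem comes from Brouwer's fixed point theorem. For uniqueness, we use the principles to rewrite any program, together with a candidate model, until the answer is forced by conservativity.

The closest earlier semantics is that of Alviano and Faber [2014], which repairs (1) but violates splitting on (2). Characterizing a semantics by program transformations goes back to Brass and Dix [1997], who treated programs without aggregates. Our tools have precedents in the study of paradoxes. Curry's argument [1942] was extended to finite-valued Łukasiewicz logics by Moh [1954], and Skolem [1957] used Brouwer's theorem to interpret self-reference in the infinite-valued logic.

Section 2 states the principles and the impossibility result. Section 3 defines the new semantics and states its characterization and properties. The proofs are in Section 4, and Section 5 concludes.

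## 2 Principles for a semantics of aggregates

### 2.1 Programs

*Formulas* are built from atoms and $\bot$ with $\wedge,\vee,\to$ and aggregates
$$op\langle\{F_1=w_1,\dots,F_n=w_n\}\rangle\prec N, \tag{3}$$
where the arguments $F_i$ are formulas. We write $\neg F$ for $F\to\bot$, $\top$ for $\neg\bot$, and $F\leftrightarrow G$ for $(F\to G)\wedge(G\to F)$. A *nested expression* is built from atoms and $\bot$ with $\wedge,\vee,\neg$.

A formula other than an atom is *compound*. Aggregate (3) *accepts* a set $I\subseteq\{1,\dots,n\}$ if $op(\{w_i:i\in I\})\prec N$, the weights forming a multiset. Otherwise it *rejects* $I$. A connective accepts the sets of argument positions given by its truth table. Thus a set $X$ of atoms satisfies a compound formula iff the formula accepts $\{i:X\models F_i\}$.

A *program* $\Pi$ is a finite set of rules $a\leftarrow B_a$, with exactly one rule for each atom occurring in it. The bodies $B_a$ are arbitrary formulas, and $At(\Pi)$ is the set of atoms. Other familiar constructs are abbreviations:

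- Several rules with the same head stand for one rule with the disjunction of their bodies. A missing rule stands for $a\leftarrow\bot$.
- A constraint $\bot\leftarrow B$ stands for $c\leftarrow\neg c\wedge B$, with $c$ new.
- A disjunctive rule $a_1\vee\dots\vee a_n\leftarrow B$, with $B$ a conjunction of literals, stands for the rules $a_i\leftarrow B\wedge\bigwedge_j(a_j\to a_i)$. These are strongly equivalent to it [Ferraris, 2008, Lemma 1].

A set $X\subseteq At(\Pi)$ is *supported* if it consists of exactly the atoms $a$ with $X\models B_a$. Ferraris's reduct $F^X$ has $\bot$ in place of the maximal subformulas of $F$ that are false in $X$. Reading rules as implications, we call $X$ *F-stable* if it is a minimal model of $\Pi^X$.

A *semantics* $\mathcal S$ assigns to each program $\Pi$ a collection $\mathcal S(\Pi)$ of subsets of $At(\Pi)$. Formulas $F,G$ are *interchangeable* under $\mathcal S$ if $\mathcal S(\Pi)=\mathcal S(\Pi')$ whenever program $\Pi'$ results from program $\Pi$ by replacing an occurrence of $F$ in a body with $G$, or conversely.

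### 2.2 Ferraris's requirements

The first two principles are theorems about F-stable models [Ferraris, 2008, Propositions 2 and 10].

**Conservativity.** If all bodies of $\Pi$ are nested expressions, then $\mathcal S(\Pi)$ consists of the usual stable models, which are the F-stable ones.

**Splitting.** Let $\Pi_1\subseteq\Pi$ be programs, $A=At(\Pi_1)$ and $X\subseteq At(\Pi)$. Obtain $\Pi/X$ from $\Pi$ by changing the body of each $a\in A$ to $\top$ if $a\in X$, and to $\bot$ otherwise. Then $X\in\mathcal S(\Pi)$ iff $X\cap A\in\mathcal S(\Pi_1)$ and $X\in\mathcal S(\Pi/X)$.

The next two are our general formulations of the tests that Ferraris applied in examples. A formula is *elementary* if it is an atom, or if each of its arguments is an atom, $\top$ or $\bot$.

**Unfolding.** For distinct atoms $a,q$, replacing an occurrence of $q$ in $B_a$ with $B_q$ does not change $\mathcal S(\Pi)$.

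**Extensionality.** If two elementary formulas are classically equivalent, then applying the same substitution of formulas for atoms to both gives interchangeable formulas.

In Ferraris's examples, $q$ does not occur in $B_q$. Our results also hold if Unfolding is assumed only in that case (Section 4.7).

### 2.3 The obstacle

**Proposition 1 (Impossibility Theorem).** *Under any semantics that satisfies Conservativity, Splitting, Unfolding and Extensionality,*

*(a) $q\to(q\to p)$ is not interchangeable with $q\to p$, and*

*(b) there are infinitely many pairwise non-interchangeable formulas in the atoms $p,q$.*

A finite-valued logic has only finitely many truth tables in two atoms. By (b), such a semantics cannot respect all its equivalences, whichever truth functions are assigned to aggregates.

### 2.4 Replacement without contraction

Ferraris identifies aggregate (3) with the formula
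$$\bigwedge_{I\text{ rejected}}\Big(\bigwedge_{i\in I}F_i\to\bigvee_{i\notin I}F_i\Big). \tag{4}$$
Without contraction there are two conjunctions, the lattice one and the multiplicative one. We read the outer conjunction of (4) multiplicatively.

A *t-norm* is an associative, commutative, monotone operation $*$ on $[0,1]$ with unit $1$. We call it *admissible* if it is continuous and $u*w>0$ whenever $u,w>0$. The minimum and the ordinary product are admissible. For a continuous t-norm, let $u\Rightarrow w=\max\{z:u*z\le w\}$.

A *valuation* consists of an admissible t-norm and a map $v$ from atoms to $[0,1]$. Its *support* is $\{a:v(a)>0\}$. It extends to formulas by reading $\bot,\wedge,\vee,\to$ as $0,\min,\max,\Rightarrow$, and giving (3) the value
$$\mathop{\ast}_{I\text{ rejected}}\Big(\min_{i\in I}v(F_i)\Rightarrow\max_{i\notin I}v(F_i)\Big). \tag{5}$$
An empty product or minimum is $1$, and an empty maximum is $0$. We write $F\equiv G$ if $v(F)=v(G)$ for every valuation.

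**Replacement.** If $F\equiv G$, then $F$ and $G$ are interchangeable.

With the minimum as t-norm and values in $\{0,\frac12,1\}$, valuations are the interpretations of here-and-there, and (5) is the value of (4). So $F\equiv G$ implies strong equivalence. Replacement asks for only part of what Ferraris's semantics already provides.

There is a simple reason for the multiplicative reading. For $sum\langle\{p=1,q=0\}\rangle\ge1$, formula (4) amounts to $(p\vee q)\wedge(q\to p)$. Under the product t-norm, multiplying the two conjuncts always gives $v(p)$, as it should. Taking their minimum does not.

## 3 The product semantics

### 3.1 Definition

A *timetable* is a map $y$ from atoms to $[0,\infty]$. We think of $y(a)$ as the time at which $a$ becomes true. The *support* of $y$ is $\{a:y(a)<\infty\}$, and $y$ is *crisp* if it vanishes on its support.

For a compound formula $F$ with arguments $F_1,\dots,F_n$, define recursively
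$$y(F)=\text{the total length of }\{\tau\in[0,\infty): F\text{ rejects }I_\tau\},\quad\text{where } I_\tau=\{i:y(F_i)\le\tau\}. \tag{6}$$
This is the Choquet integral, or Lovász extension [Lovász, 1983], of a truth function. Let $s\ominus t$ be $0$ if $s\le t$, and $s-t$ otherwise. Then
$$y(F\wedge G)=\max(y(F),y(G)),\quad y(F\vee G)=\min(y(F),y(G)),\quad y(F\to G)=y(G)\ominus y(F).$$
In general, with $\min\emptyset=\infty$ and $\max\emptyset=0$,
$$y(F)=\sum_{I\text{ rejected}}\Big(\min_{i\notin I}y(F_i)\ominus\max_{i\in I}y(F_i)\Big), \tag{7}$$
because the term for $I$ is the length of $\{\tau:I_\tau=I\}$. Comparing (7) with (5), we see that $e^{-y}$ is a valuation for the product t-norm.

A timetable on $At(\Pi)$ is *balanced* if $y(a)=y(B_a)$ for every atom $a$. A set $X$ is a *product-stable model* of $\Pi$ if the crisp timetable with support $X$ is balanced and no other timetable with support $X$ is. The *product semantics* assigns to each program its product-stable models.

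For instance, take $X=\{p,q\}$. For program (1), balance means $y(p)=y(p)\ominus y(q)$ and $y(q)=y(p)$. The only solution is zero, so $X$ is product-stable. For program (2), the timetable $y(p)=2$, $y(q)=1$ is balanced, so $X$ is not.

### 3.2 Characterization

**Proposition 2 (Uniqueness Theorem).** *A semantics satisfies Conservativity, Splitting, Unfolding and Replacement iff it is the product semantics. The product semantics also satisfies Extensionality.*

Every one of the four principles is needed.

**Proposition 3.** *Any three of Conservativity, Splitting, Unfolding and Replacement are satisfied by some semantics other than the product semantics.*

### 3.3 Relationship with Ferraris's semantics

A compound formula has *convex acceptance* if, whenever it accepts $I$ and $J$, it accepts every $K$ with $I\subseteq K\subseteq J$. Conjunctions, disjunctions, and monotone and antimonotone aggregates have this property. We define two classes of formulas recursively.

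- The *convex* formulas are the atoms, all negations $\neg F$, and the formulas with convex acceptance and convex arguments.
- The *flat* formulas are the convex formulas, all compound formulas with convex arguments, and the formulas with convex acceptance and flat arguments.

Nested expressions are convex. Conjunctions and disjunctions of arbitrary aggregates over nested expressions are flat.

**Proposition 4.** *(a) If all bodies of $\Pi$ are flat, then every F-stable model of $\Pi$ is product-stable.*

*(b) If all bodies of $\Pi$ are convex, or if $\Pi$ stands for a disjunctive program, then its F-stable and product-stable models coincide.*

### 3.4 Interchangeable formulas

Product logic has the role here that here-and-there has for F-stable models.

**Proposition 5.** *Formulas $F$ and $G$ are interchangeable under the product semantics iff $y(F)=y(G)$ for every timetable $y$.*

### 3.5 Computational complexity

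Despite its infinitely many truth values, the product semantics has the same complexity of model existence as Ferraris's.

**Proposition 6.** *Assume that acceptance by aggregates is decidable in polynomial time. Then checking whether a set is product-stable is in coNP, and the existence of a product-stable model is $\Sigma_2^P$-complete.*

### 3.6 Other formalisms

Conservativity, Unfolding and Extensionality force $\{p,q\}$ to be a model of (1). The semantics of Faber, Leone and Pfeifer agrees with Ferraris's on that program. Those of Pelov et al., of Son and Pontelli, and of Gelfond and Zhang admit no further models [Alviano et al., 2023]. So none of them satisfies all three principles.

Alviano and Faber [2014] require a model to be minimal only among the supported models of the reduct. This accepts $\{p,q\}$ for (1). It also accepts $\{p,q\}$ for (2), where $p$ supports only itself. Rejecting that model takes an intermediate time for $q$, which a subset of the model cannot express.

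Fuzzy answer set programming [Lee and Wang, 2025] also evaluates rules with t-norms, but its stable models are themselves fuzzy. Ours are sets of atoms, and intermediate values occur only in the stability test.

The principles have a price. If the fact $q$ is added to (1), then Unfolding and Extensionality turn the first rule into $p\leftarrow p$. So under any conservative semantics that passes both tests, adding a true atom as a fact can destroy a model. Under the product semantics, adding $q\leftarrow q$ to (1) does so too, since $y(p)=1$, $y(q)=0$ becomes balanced. Alviano and Faber note a similar sensitivity to such rules in their semantics.

## 4 Proofs

### 4.1 Proof of Proposition 1

Let $d(F,G,H)$ be $sum\langle\{F=1,G=-1,H=1\}\rangle\ge1$. Let $T$ be the algebra of formulas generated from $p,q,\top$ by $\to$ and $d$. Write $\Pi(F,G)$ for the program $\{p\leftarrow F,\ q\leftarrow G\}$.

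For $G\in T$, let $F\approx_G F'$ mean that
$$\mathcal S(\Pi(C[F],G))=\mathcal S(\Pi(C[F'],G))$$
for every formula $C[\cdot]$ over $p,q$ with one hole. This is a congruence on $T$. It relates all interchangeable formulas, and $q\approx_G G$ by Unfolding. We claim that
$$p\not\approx_G\top\quad\text{for every }G\in T. \tag{8}$$

By Splitting and Conservativity, no member of $\mathcal S(\Pi(p,G))$ contains $p$. In $\Pi(\top,G)$, unfold every occurrence of $p$ in $G$. Applying $\to$ or $d$ to arguments from $\{q,\top\}$ gives a formula classically equivalent to $q$ or $\top$. So Extensionality reduces the body of $q$, from the inside out, to $q$ or $\top$. In either case Conservativity gives a model containing $p$. This proves (8).

(a) Let $G$ be $q\to p$, and write $\approx$ for $\approx_G$. If $G$ were interchangeable with $q\to G$, then
$$q\approx G\approx(q\to G)\approx(q\to q)\approx\top.$$
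Hence $p\approx(\top\to p)\approx(q\to p)\approx\top$, contrary to (8).

(b) Suppose the claim fails. Then the intersection $\sim$ of all the congruences $\approx_G$ has finitely many classes. By Extensionality, the finite algebra $T/{\sim}$ satisfies
$$d(x,z,z)=d(x,z,x)=d(z,z,x)=x.$$
An algebra with such an operation is arithmetical, and so satisfies the Chinese remainder theorem [Kaarli and Pixley, 2001]. That is, given congruences $\theta_1,\dots,\theta_k$ and elements $c_i$ with $(c_i,c_j)\in\theta_i\vee\theta_j$ for all $i,j$, some element is $\theta_i$-related to $c_i$ for every $i$.

Let $\theta_1,\dots,\theta_k$ be the congruences that are maximal among those not relating $p$ to $\top$. Choose $c_i\in\{p,\top\}$ not $\theta_i$-related to $q$. For $i\ne j$, maximality implies that $\theta_i\vee\theta_j$ relates $p$ to $\top$. So some $G\in T$ is $\theta_i$-related to $c_i$ for every $i$.

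By (8), the congruence induced by $\approx_G$ is contained in some $\theta_i$. That congruence relates $q$ to $G$ and $G$ to $c_i$, contradicting the choice of $c_i$. ∎

### 4.2 Proof of Proposition 4

For a timetable with support $X$, let $\|y\|=\max_{a\in X}y(a)$. For $Y\subseteq X$, let $y_Y$ be $0$ on $Y$, $1$ on $X\setminus Y$, and $\infty$ elsewhere. When a compound formula is under discussion, $J$ denotes $\{i:X\models F_i\}$.

**Lemma 1.** *Let $y$ range over the timetables with support $X$.*

*(a) $y(F)<\infty$ iff $X\models F$.*

*(b) If $X\models F$, then $y(F)\le\|y\|$. Moreover, $y(F)$ is a continuous, positively homogeneous, piecewise linear function of $(y(a))_{a\in X}$ with integer coefficients.*

*(c) $y_Y(F)\in\{0,1,\infty\}$, and $y_Y(F)=0$ iff $Y\models F^X$.*

*Proof.* Use induction on $F$; atoms are immediate. For compound $F$ we have $I_\tau=J$ whenever $\tau\ge\|y\|$. This gives (a) and the bound in (b). If $F$ accepts $J$, only proper subsets of $J$ contribute to (7), and the minima can be restricted to $J$. The rest of (b) follows.

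For $y_Y$ and $\tau<1$ we have $I_\tau=\{i:Y\models F_i^X\}$. Since $Y\models F^X$ iff $F$ accepts both this set and $J$, we get (c). ∎

In particular, the crisp timetable with support $X$ is balanced iff $X$ is supported.

**Lemma 2.** *Let $F$ be convex, let $y$ have support $X$, and let $Y_\tau=\{a:y(a)\le\tau\}$ for $0\le\tau<\infty$. Then $y(F)\le\tau$ iff $Y_\tau\models F^X$. Consequently, $F^X$ is monotone on the subsets of $X$.*

*Proof.* The claim is immediate for atoms, for negations, and when $X\not\models F$. Otherwise $F$ accepts $J$. The sets $I_\tau$ increase to $J$, so by convexity they are accepted exactly when $\tau\ge y(F)$. By induction $I_\tau=\{i:Y_\tau\models F_i^X\}$, which gives the equivalence. Any two nested subsets of $X$ have the form $Y_\tau$ for a single timetable, so monotonicity follows. ∎

*Proof of Proposition 4.* (a) Let $X$ be F-stable. It is supported, because if $a\in X$ and $X\not\models B_a$, then $X\setminus\{a\}\models\Pi^X$.

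Suppose $y$ is balanced, with support $X$ and $\rho=\|y\|>0$. Let $Y=\{a:y(a)<\rho\}$, a proper subset of $X$. For $\tau$ slightly below $\rho$ we have $Y_\tau=Y$. We show by induction on flat $F$ that $Y\models F^X$ implies $y(F)<\rho$.

For convex $F$ this follows from Lemma 2. Otherwise $F$ accepts $J$ and $K=\{i:Y\models F_i^X\}$. Let $\tau$ be slightly below $\rho$. If the arguments of $F$ are convex, then $I_\tau=K$ by Lemma 2. If they are flat and $F$ has convex acceptance, then $K\subseteq I_\tau\subseteq J$ by induction. In both cases $F$ accepts $I_\tau$ from some time before $\rho$ onwards, so $y(F)<\rho$.

Thus $Y\models B_a^X$ implies $a\in Y$. So $Y\models\Pi^X$, a contradiction.

(b) The bodies are flat in both cases, so only the converse of (a) is needed. Let $X$ be supported but not F-stable, and let $Y\subsetneq X$ be a minimal model of $\Pi^X$. It suffices to show that $Y\models B_a^X$ for each $a\in Y$, since then $y_Y$ is balanced by Lemma 1.

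In the convex case, $Y\setminus\{a\}$ violates a rule of $\Pi^X$. By monotonicity $Y$ satisfies the body of that rule, so its head is $a$.

In the disjunctive case, first rewrite the constraints as rules. By strong equivalence, $\Pi^X$ is classically equivalent to the reduct of the disjunctive program [Ferraris, 2008, Proposition 5]. The same argument then gives a disjunctive rule with $a$ in its head whose body $B$ satisfies $Y\models B^X$. Since $a\in Y$, all the formulas $(a_j\to a)^X$ hold in $Y$. Hence $Y\models B_a^X$. ∎

### 4.3 Proof of Proposition 2: the principles hold

Conservativity follows from Proposition 4(b). Replacement holds because $e^{-y}$ is a valuation. Unfolding preserves the set of balanced timetables, because both programs impose $y(q)=y(B_q)$.

For Extensionality, let $F$ be elementary and substitute $G_j$ for its atoms $p_j$. The value of the result is the length of the set of times $\tau$ at which $\{p_j:y(G_j)\le\tau\}\not\models F$. This depends only on the classical meaning of $F$.

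For Splitting, note that $X$ is supported for $\Pi$ iff $X\cap A$ is supported for $\Pi_1$ and $X$ is supported for $\Pi/X$. Assume this, and consider only timetables with support $X$, or $X\cap A$ in the case of $\Pi_1$.

Every balanced timetable of $\Pi$ restricts to one of $\Pi_1$. Conversely, let $y$ be balanced for $\Pi_1$, and let $\rho=\|y\|$. Extend $y$ by a point $z\in[0,\rho]^{X\setminus A}$, and map $z$ to the vector of values of the bodies $B_a$ for $a\in X\setminus A$. By Lemma 1(b), this is a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point, so $y$ extends to a balanced timetable of $\Pi$.

Finally, the balanced timetables of $\Pi/X$ are those of $\Pi$ that vanish on $X\cap A$. So $\Pi$ has only the crisp balanced timetable iff the same is true of both $\Pi_1$ and $\Pi/X$. ∎

### 4.4 Lemmas for uniqueness

We use three published results.

**Ordinal sums** [Mostert and Shields, 1957; Klement et al., 2000]. A continuous t-norm is described by a family of disjoint open intervals $(\alpha,\beta)$, its *components*. Each closure $[\alpha,\beta]$ is closed under $*$ and carries a continuous, strictly decreasing $g:[\alpha,\beta]\to[0,\infty]$ with
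$$g(\beta)=0,\qquad g(u*w)=\min(g(u)+g(w),\,g(\alpha)).$$
For all other pairs, $u*w=\min(u,w)$. Every such family defines a continuous t-norm.

**Completeness of basic logic** [Hájek, 1998; Cignoli et al., 2000]. Consider formulas built with $\bot,\wedge,\vee,\to$ and a connective for $*$. Suppose that $v(\Delta)=1$ implies $v(\Theta)=1$ for all continuous t-norms and all $v$. Then there is a single $k$ such that $v(\Delta)^k\le v(\Theta)$ for all of them, the power being taken with $*$. This combines finite strong standard completeness with the local deduction theorem.

**McNaughton's theorem** [1951]. Every continuous piecewise linear function $[0,1]^n\to[0,1]$ with integer coefficients is definable from the constant $0$ and the operation $\min(1,1-u+w)$.

**Lemma 3.** *Let $m\notin X$, and let $s:[0,1]^X\to[0,1]$ be continuous and piecewise linear with integer coefficients. There is a formula $S$, built from atoms of $X\cup\{m\}$ by $\to$, such that $y(S)=r\,s(y/r)$ whenever $r=y(m)\in(0,\infty)$ and $y(a)\le r$ for all $a\in X$.*

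Here and below, $y/r$ is the vector $(y(a)/r)_{a\in X}$.

*Proof.* Under the change of coordinates $u=1-y/r$, implication becomes $\min(1,1-u+w)$ and $m$ becomes the constant $0$. Apply McNaughton's theorem. ∎

The next lemma turns a valuation for any admissible t-norm into a timetable.

**Lemma 4.** *Let $*$ be admissible and $0<\mu<1$. There is a nonincreasing map $\varphi:\{0\}\cup[\mu,1]\to[0,\infty]$ such that*

*(a) $\varphi(0)=\infty$, $\varphi(1)=0$, and $r=\varphi(\mu)$ is positive and finite;*

*(b) $\varphi$ is injective where it is positive;*

*(c) if $v$ maps atoms into $\{0\}\cup[\mu,1]$, then it maps all formulas there, and the timetable $y(a)=\varphi(v(a))$ satisfies $y(F)=\varphi(v(F))$ for every $F$.*

*Proof.* Put $\varphi(0)=\infty$. We define $\varphi$ on $[\mu,1]$ so that (a) and (b) hold and, for $u,w\in[\mu,1]$,

- (i) $\varphi(u\Rightarrow w)=\varphi(w)\ominus\varphi(u)$;
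- (ii) if $\varphi(u)+\varphi(w)\le r$, then $u*w\ge\mu$ and $\varphi(u*w)=\varphi(u)+\varphi(w)$.

Note that $u\Rightarrow w\ge w$ always holds, and that (i) is trivial for $u\le w$.

**Case 1:** $\mu\in[\alpha,\beta)$ for a component with $g(\mu)<\infty$. Put $\varphi(u)=g(\min(u,\beta))$. For $u,w<\beta$, both properties follow from the equation for $g$. For $u,w\ge\beta$, all the images are $0$. For $w<\beta\le u$, we have $u*w=w$ and $u\Rightarrow w=w$.

**Case 2:** otherwise. Then $\mu$ lies in no component, and a component with left end $\mu$ has $g(\mu)=\infty$. So $u*w>\mu$ for $u,w>\mu$, while $u*\mu=\mu$ for $u\ge\mu$. It follows that $u\Rightarrow\mu=\mu$ for $u>\mu$. Put $\varphi(\mu)=1$ and $\varphi(u)=0$ for $u>\mu$. Both properties follow.

Since $*$ is admissible, (i) also holds when $u$ or $w$ is $0$. We now prove (c) by induction. Monotonicity of $\varphi$ and (i) handle the connectives. For an aggregate $F$, the map $\varphi$ sends each factor of (5) to the corresponding term of (7). If one term is infinite, then $v(F)=0$ and $y(F)=\infty$. Otherwise their sum is at most $r$ by Lemma 1, and we apply (ii) repeatedly. ∎

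Together with Lemma 1(a), this has a consequence that we use freely. For every valuation, $v(F)>0$ iff the support of $v$ satisfies $F$. In that case $v(F)$ is at least the minimum of the positive values of the atoms of $F$.

**Lemma 5.** *If $v(\Delta)=1$ implies $v(\Theta)=1$ for all valuations, then there is a $k$ such that $v(\Delta)^k\le v(\Theta)$ for all valuations.*

*Proof.* By (5), aggregates abbreviate formulas of basic logic. Let $\Omega$ be the conjunction of $\neg(p\wedge\neg p)$ over the atoms of $\Delta$ and $\Theta$. Suppose that $v(\Delta\wedge\Omega)=1$ for a continuous t-norm that is not admissible.

This t-norm has a component $(0,\beta)$ with $g(0)<\infty$. For $u$ in this component, $u\Rightarrow0$ is positive. So $v(\Omega)=1$ puts the values of all the atoms in $\{0\}\cup[\beta,1]$. This set is closed under $*$ and $\Rightarrow$. Deleting the component gives an admissible t-norm with the same operations on this set, so $v(\Theta)=1$.

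The completeness theorem therefore applies to $\Delta\wedge\Omega$ and $\Theta$. For admissible t-norms, $v(\Omega)$ is always $1$. ∎

A valuation *obeys* the rule $q\leftarrow B_q$ if $v(q)=v(B_q)$.

**Lemma 6 (Rewriting Lemma).** *Let $\mathcal S$ satisfy Unfolding and Replacement. Let $a\in At(\Pi)$, and let $G$ be a formula over $At(\Pi)$. Suppose that $v(B_a)=v(G)$ for every valuation that obeys the rules of all atoms other than $a$. Then changing the body of $a$ to $G$ preserves $\mathcal S(\Pi)$.*

*Proof.* Let
$$\Delta=\bigwedge_{q\ne a}(q\leftrightarrow B_q),\qquad \Delta_0=\bigwedge_{q\ne a}(q\leftrightarrow q),\qquad H=B_a\vee G.$$
By Lemma 5 there is a $k$ with $v(\Delta)^k\le v(B_a\leftrightarrow G)$ for all valuations. Write $\Delta\to^kF$ for $\Delta\to(\dots\to(\Delta\to F))$ with $k$ antecedents. Its value is $v(\Delta)^k\Rightarrow v(F)$.

Let $F$ be either $B_a$ or $G$. Then $v(H)*v(\Delta)^k\le v(F)\le v(H)$, so
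$$F\equiv H\wedge(\Delta_0\to^kF),\qquad H\wedge(\Delta\to^kF)\equiv H.$$
In the body of $a$, Unfolding turns each copy of $\Delta_0$ into $\Delta$. So the program with body $F$ has the same models as the program with body $H$, for both choices of $F$. ∎

### 4.5 Proof of Proposition 2: uniqueness

Let $\mathcal S$ satisfy the four principles. Fix $\Pi$ and $X\subseteq At(\Pi)$. We show that $X\in\mathcal S(\Pi)$ iff $X$ is product-stable. Throughout, $B_a$ denotes the original body of $a$. Each change of a body is an application of Lemma 6, made one rule at a time.

**Step 1: fixing the support.** Take new atoms $m,c$, and put
$$X'=X\cup\{m\},\qquad M=\bigwedge_{a\in X}a,\qquad K=\bigvee_{a\in X'}\neg a\ \vee\bigvee_{a\in At(\Pi)\setminus X}a.$$
Let $\Pi'$ be $\Pi$ together with the rules
$$m\leftarrow M,\qquad c\leftarrow\neg c\wedge K.$$
Split $\Pi'$ at $\Pi$. The bodies of $\Pi'/X'$ are nested expressions, and $X'$ is a stable model of it. Hence
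$$X\in\mathcal S(\Pi)\quad\text{iff}\quad X'\in\mathcal S(\Pi'). \tag{9}$$

A valuation that obeys the rule for $c$ has $v(c)=0$, and then $v(K)=0$. So its support is $X'$. We never change this rule, so from now on we need only consider valuations with support $X'$. We write $\mu=v(m)>0$.

If the body of $m$ can be changed to $m$, then $X\notin\mathcal S(\Pi)$. Indeed, by Splitting at $\{m\leftarrow m\}$ and Conservativity, no model of the resulting program contains $m$, and (9) applies.

Suppose $X$ is not supported. Then no valuation with support $X'$ obeys all rules of $\Pi$. So Lemma 6 applies vacuously to change the body of $m$ to $m$, and $X\notin\mathcal S(\Pi)$, as required. From now on, assume that $X$ is supported.

**Step 2: collecting the equations in one rule.** For $a\in X$ let $C_a=B_a\vee m$, and let
$$D=(m\to M)\wedge\bigwedge_{a\in X}(a\leftrightarrow B_a),\qquad E=M\vee(D\to m).$$
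Since $X\models B_a$, we have $v(B_a)\ge v(M)$. So a valuation that obeys $m\leftarrow M$ has $v(B_a)=v(C_a)$. Change the body of each $a\in X$ to $C_a$.

A valuation that obeys all these new rules has $v(B_a)\ge v(M)\ge\mu$. Hence $v(a)=v(B_a)$ for $a\in X$, so $v(D)=1$ and $v(E)=v(M)$. Change the body of $m$ to $E$.

Identify a point of $[0,1]^X$ with the timetable that extends it by $\infty$. Let $Z$ be the set of points $z$ that are balanced for $\Pi$ and have $\|z\|=1$. By homogeneity, $X$ is product-stable iff $Z=\emptyset$. Whenever $\mu<1$ and $v(M)\ge\mu$, let $y$ and $r=y(m)$ be given by Lemma 4.

*Claim. A valuation obeys $m\leftarrow E$ iff either $\mu=1$, or $\mu<1$, $v(M)\ge\mu$ and $y/r\in Z$.*

If $\mu=1$, then $v(E)=1$ and the rule is obeyed. Let $\mu<1$.

Suppose first that $v(M)<\mu$. Since $v(D)\le\mu\Rightarrow v(M)$, we have $v(D)*\mu\le v(M)<\mu$. By continuity, $v(D)*u\le\mu$ for some $u>\mu$. So $v(E)>\mu$, and the rule is not obeyed.

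Suppose now that $v(M)\ge\mu$. By Lemma 4, $v(E)=\mu$ iff $y(E)=r$. We have
$$y(E)=\min\big(y(M),\ r\ominus y(D)\big),\qquad y(D)=\max\Big(r-y(M),\ \max_{a\in X}|y(a)-y(B_a)|\Big).$$
So $y(E)=r$ iff $y(D)=0$, which holds iff $y/r\in Z$. This proves the claim.

**Step 3: the case $Z=\emptyset$.** By the claim, the rule for $m$ forces $\mu=1$, and hence $v(C_a)=1$. Change the body of each $a\in X$ to $\top$. These rules force $v(M)=1$, so we can change the body of $m$ to $\top$. For $a\in At(\Pi)\setminus X$ we have $v(B_a)=0$, so we can change these bodies to $\bot$.

All bodies are now nested expressions, and $X'$ is a stable model. By Conservativity and (9), $X\in\mathcal S(\Pi)$.

**Step 4: the case $Z\ne\emptyset$.** We first construct a map of the cube whose set of fixed points is exactly $Z$. The set $Z$ is the zero set of
$$e(z)=\max\Big(1-\|z\|,\ \max_{a\in X}|z(a)-z(B_a)|\Big).$$
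By Lemma 1, $e$ is continuous and piecewise linear with integer coefficients. So $Z$ is a finite union of rational polyhedra and contains a rational point $z^*$. Choose a positive integer $L$ such that $Lz^*$ is integral. Write $[t]_\alpha^\beta$ for $\max(\alpha,\min(t,\beta))$, and define
$$s_a(z)=\Big[\,z(a)+\big[Lz^*(a)-Lz(a)\big]_{-e(z)}^{e(z)}\,\Big]_0^1\qquad(a\in X).$$

If $e(z)=0$, then $s=(s_a)_{a\in X}$ fixes $z$. If $e(z)>0$, then $z(a)\ne z^*(a)$ for some $a$, and $s_a(z)-z(a)$ has the sign of $z^*(a)-z(a)$. So the fixed points of $s$ are exactly the points of $Z$.

Let $S_a$ be the formula that Lemma 3 gives for $s_a$. Write $\pi F$ for $(F\to m)\to m$, and put
$$H_a=\pi S_a\wedge\big(\pi(S_a\to C_a)\to C_a\big).$$
We use $H_a$ in place of $S_a$ because $\varphi$ need not be injective, while Lemma 6 requires exact equality of values.

We always have $v(H_a)\ge\mu$. If $\mu<1$ and $v(M)\ge\mu$, then $y(\pi F)=y(F)$ for every $F$ with $y(F)\le r$. In that case
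$$y(H_a)=\max\big(y(S_a),\ \min(y(S_a),y(C_a))\big)=y(S_a)=r\,s_a(y/r). \tag{10}$$

We show that every valuation obeying $m\leftarrow E$ has $v(H_a)=v(C_a)$. If $\mu=1$, both values are $1$. Otherwise $y/r\in Z$ by the claim, so $y(S_a)=y(a)=y(C_a)$. This has two consequences.

- We have $y((S_a\to C_a)\to m)=r$. By Lemma 4(b), this formula has value $\mu$ under $v$. So $v(\pi(S_a\to C_a))=1$, and the second conjunct of $H_a$ has value $v(C_a)$.
- We have $v(S_a\to m)=v(C_a\to m)$. If $y(a)<r$, this holds because both have the same positive image under $\varphi$. If $y(a)=r$, it holds because $v(S_a)=v(C_a)=\mu$. Hence $v(\pi S_a)=v(\pi C_a)\ge v(C_a)$.

So $v(H_a)=v(C_a)$. Change the body of each $a\in X$ to $H_a$.

A valuation that obeys all these new rules has $v(M)\ge\mu$. If $\mu<1$, then (10) shows that $s$ fixes $y/r$, so $y/r\in Z$. By the claim, $v(E)=v(m)$ whether or not $\mu<1$. We can therefore change the body of $m$ to $m$. By Step 1, $X\notin\mathcal S(\Pi)$. ∎

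### 4.6 Proofs of Propositions 3, 5 and 6

*Proof of Proposition 3.* We give one semantics for each omitted principle.

- *Unfolding.* F-stable models satisfy the other three principles, as noted in Section 2. They differ from product-stable models on (1).
- *Conservativity.* Supported models satisfy Splitting and Unfolding directly. They satisfy Replacement because $\equiv$ implies classical equivalence. They include $\{p\}$ for $p\leftarrow p$.
- *Splitting.* In the definition of product stability, allow only timetables with values in $\{0,1,\infty\}$. The proofs of Unfolding and Replacement are unchanged. Conservativity holds because the proof of Proposition 4(b) rejects a model using $y_Y$. This semantics accepts $\{p,q\}$ for (2).
- *Replacement.* Put $\neg\neg$ before every aggregate, and then apply the product semantics. This preprocessing fixes nested expressions and commutes with splitting and unfolding. The resulting semantics accepts $\{p\}$ for $p\leftarrow sum\langle\{p=1\}\rangle\ge1$, which the product semantics rejects. ∎

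*Proof of Proposition 5.* If the values always agree, then replacement preserves balanced timetables. Conversely, suppose $z(F)\ne z(G)$ for a timetable $z$ on the atoms of $F$ and $G$, with support $X$. Let $m$ be new, and give the atoms outside $X$ the body $\bot$.

If one of the two values is infinite, then $X$ satisfies exactly one of $F,G$. Give the atoms of $X$ the body $\top$. The rules $m\leftarrow F$ and $m\leftarrow G$ then lead to different models.

Otherwise, by Lemma 1 we may take $z$ to be a rational point of $[0,1]^X$. Choose a positive integer $L$ with $Lz$ integral. Let $S_a$ be the formula of Lemma 3 for the function $u\mapsto[u(a)+Lz(a)-Lu(a)]_0^1$. This function equals $u(a)$ iff $u(a)=z(a)$. Add the rules
$$a\leftarrow S_a\vee m\quad(a\in X),\qquad m\leftarrow\big((F\leftrightarrow G)\to m\big).$$

The set $X\cup\{m\}$ is supported. Let $y$ be balanced with this support, and let $r=y(m)$. The rules for $X$ force $y(a)\le r$, and then $y(a)=rz(a)$. The last rule gives $r=r\ominus r|z(F)-z(G)|$, so $r=0$. Thus $X\cup\{m\}$ is product-stable. After the displayed occurrences of $G$ are replaced by $F$, the choice $r=1$ is balanced as well, and the model is lost. ∎

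*Proof of Proposition 6.* Supportedness can be checked in polynomial time. To show that a supported set $X$ is not product-stable, introduce a nonnegative real variable $t_F$ for each atom of $X$ and each subformula $F$ of a body with $X\models F$.

For each such compound $F$, guess an ordering $i_1,\dots,i_k$ of the positions of its true arguments. Write $t_j$ for the variable of $F_{i_j}$, and put $t_0=0$. Impose $t_1\le\dots\le t_k$ and
$$t_F=\sum_{j<k,\ \{i_1,\dots,i_j\}\text{ rejected}}(t_{j+1}-t_j).$$
Add $t_a=t_{B_a}$ for $a\in X$, and $\sum_{a\in X}t_a=1$. By (6) and homogeneity, a noncrisp balanced timetable with support $X$ exists iff this linear system is feasible for some guess.

The system has polynomial size, and its feasibility is decidable in polynomial time. So checking is in coNP, and existence is in $\Sigma_2^P$. Hardness follows from Proposition 4(b) and the $\Sigma_2^P$-hardness of the existence problem for disjunctive programs [Eiter and Gottlob, 1993]. ∎

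### 4.7 Restricted unfolding

Assume Conservativity, Splitting, and either Extensionality or Replacement. Assume Unfolding only for atoms that do not occur in their own bodies. We derive the general case.

Add a rule $z\leftarrow B_q$, with $z$ new. After splitting at the original program and unfolding the resulting bodies $\top$ and $\bot$, the body of $z$ has no atoms. It is then interchangeable with $\top$ or $\bot$. So the new rule only adds $z$ to those models that satisfy $B_q$.

Now change the body of $q$ to $z$, which reverses an unfolding of $z$. In $B_a$, unfold the chosen occurrence of $q$ to $z$, and then to $B_q$. Finally, restore the body of $q$ and remove the rule for $z$. Every unfolding used is of the restricted kind. ∎

## 5 Conclusions

Ferraris's requirements on aggregates can be met together for finite propositional programs, but no semantics that meets them respects contraction or a finite-valued logic. Once strong equivalence is weakened to Replacement, the principles of Conservativity, Splitting and Unfolding leave only the product semantics. It keeps the established meaning of convex and disjunctive programs, and model existence stays in $\Sigma_2^P$ for polynomial-time aggregates.

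The uniqueness theorem depends on Replacement, including its multiplicative reading of (4). We do not claim that Extensionality alone would suffice, and we have not treated infinite programs or programs with variables.
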